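# Pivot orders and factorization-based preconditioning for regularized interior point methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Gondzio, Pougkakiotis, and Pearson precondition MINRES with $L|D|L^\top$, where $LDL^\top$ factorizes a regularized saddle point matrix from which the non-basic columns have been dropped. Every pivot order yields such a factorization, but different orders yield different preconditioners. We determine how much this choice matters in exact arithmetic. Suppose that the factorized matrix has size $d$, and that the pivot signs form at most $r$ runs along each branch of the elimination tree. Then the worst-case number of iterations is of order exactly $\min\{r,(rd)^{1/3}\}$, uniformly in the barrier parameter. In particular, it can reach order $d^{2/3}$, even for a factorization without fill-in. We then show that any pivot order can be replaced by one needing $O(\log d)$ iterations, while memory and factorization work grow by at most a constant factor. No ordering computed from the sparsity pattern does asymptotically better at that cost.

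## 1 Introduction

We study the solution by MINRES [14] of the Newton systems

$$
\underbrace{\begin{bmatrix}-F & A^\top\\ A & \delta I_m\end{bmatrix}}_{K}
\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}
=\begin{bmatrix}\xi_1\\ \xi_2\end{bmatrix},
\qquad F:=H+\Theta^{-1}+\rho I_n, \tag{1.1}
$$

generated by a regularized Interior Point Method (IPM). Here $A\in\mathbb R^{m\times n}$ is the constraint matrix, $H\succeq0$ is the Hessian, $\Theta^{-1}$ is the diagonal barrier term, and $\delta,\rho>0$. As the barrier parameter $\mu$ tends to zero, the entries of $\Theta$ indexed by a "non-basic" set $\mathcal N$ become $O(\mu)$. A preconditioner may then ignore the corresponding columns of $A$. For $\delta$ proportional to $\mu$, this gives block-diagonal preconditioners with spectral bounds independent of $\mu$ [2, 8].

The matrix $K$ is quasi-definite, so it has an $LDL^\top$ factorization with diagonal $D$ in every pivot order [18]. A solver can therefore choose the order from the sparsity pattern alone. Gill, Murray, Ponceleón, and Saunders [5] observed that replacing $D$ by $|D|$ turns a factorization into a positive definite preconditioner. Incomplete factorizations of such systems are developed in [10, 13, 17].

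In [8, Section 3.2], Gondzio, Pougkakiotis, and Pearson combine the idea of [5] with column dropping. They give no spectral bound for the resulting preconditioner. They find it competitive on some problems and markedly worse than its block-diagonal counterparts on others, and they point to the limited stability of the factorization.

This preconditioner differs from the block-diagonal ones in a second respect. The product $LDL^\top$ is the same in every pivot order, whereas $L|D|L^\top$ is not. We therefore ask: *how many iterations can the pivot order cost, and can one order be good for both sparsity and convergence?*

The answer depends on the *alternation depth* $r$, the largest number of runs of equal pivot signs on a leaf-to-root path of the elimination forest. Let $d:=n+m-|\mathcal N|$. For a fixed tolerance, and in the asymptotic regime above, we prove the following.

- MINRES needs $O(\min\{r,(rd)^{1/3}\})$ iterations, and linear programs attain this bound (Theorems 3.1 and 3.4). The worst case over all pivot orders is thus of order $d^{2/3}$.
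- Any order can be converted into one with $r\le 2+2\log_2d$. The number of non-zeros, the operation count, and the largest column of the factor grow by at most constant factors (Theorem 4.1).
- Among pattern-based orders whose factor is within a constant of the sparsest, the resulting $O(\log d)$ iteration bound is optimal (Theorem 4.2).

The closest work on the algebraic side is that of Rozložník, Okulicka-Dłużewska, and Smoktunowicz [16]. They bound the condition number of a signed Cholesky factor through the leading submatrices at which the sign changes. The relevance of sign changes is their observation, made in a study of rounding errors. The stability of quasi-definite factorizations is analyzed in [6], building on [7]. These works do not address iteration counts.

On the combinatorial side, Bodlaender [3] rebalances tree decompositions to logarithmic depth, controlling the width but not the total fill-in. Bornstein, Maggs, Miller, and Ravi [4] preserve fill-in and work up to constants, and obtain for chordal graphs a height within $O(\log^3d)$ of the optimum. A by-product of Theorem 4.1 lowers this factor to $O(\log d)$.

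**Notation.** Index sets are calligraphic, and $M^{(\mathcal R,\mathcal C)}$ is the submatrix of $M$ with rows $\mathcal R$ and columns $\mathcal C$. We write $\operatorname{Diag}(M)$ for the diagonal part of $M$, $\oplus$ for a direct sum, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The first $n$ indices of $K$ are *primal* and the others are *dual*. MINRES starts from zero, and its residuals are those of the symmetrically preconditioned system. Arithmetic is exact throughout.

**Structure of the article.** Section 2 bounds the spectrum of the preconditioned matrix, and Section 3 determines the worst-case iteration count. Section 4 treats the choice of the order, with one proof deferred to Appendix A. Section 5 concludes.

## 2 The factorization-based preconditioner

Let $\mathcal N\ne\emptyset$ index the dropped columns, and let $\mathcal B$ contain all other primal indices. Placing $\mathcal N$ last, we write

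$$
K=\begin{bmatrix}K_{\mathcal B}&U\\ U^\top&-F^{(\mathcal N,\mathcal N)}\end{bmatrix},\qquad
K_{\mathcal B}:=\begin{bmatrix}-F^{(\mathcal B,\mathcal B)}&(A^{(:,\mathcal B)})^\top\\ A^{(:,\mathcal B)}&\delta I_m\end{bmatrix},\qquad
U:=\begin{bmatrix}-F^{(\mathcal B,\mathcal N)}\\ A^{(:,\mathcal N)}\end{bmatrix}.
$$

The approximation of [8, Section 3.2] is $\widehat K:=K_{\mathcal B}\oplus(-\widehat F)$, where $\widehat F:=\operatorname{Diag}(F^{(\mathcal N,\mathcal N)})$. We keep the term $\rho I_n$ in $\widehat K$, so that it is always quasi-definite.

Fix a pivot order of the $d$ indices of $K_{\mathcal B}$, and permute all matrices accordingly. Then

$$
K_{\mathcal B}=LDL^\top=WSW^\top,\qquad W:=L|D|^{1/2},\qquad S:=\operatorname{sign}(D).
$$

The diagonal of $S$ equals $-1$ at primal indices and $+1$ at dual indices, by the inertia of the leading submatrices. The preconditioner is $WW^\top\oplus\widehat F$, and the preconditioned matrix is

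$$
\widetilde K:=\begin{bmatrix}S&E\\ E^\top&-\widetilde F\end{bmatrix},\qquad
E:=W^{-1}U\widehat F^{-1/2},\qquad
\widetilde F:=\widehat F^{-1/2}F^{(\mathcal N,\mathcal N)}\widehat F^{-1/2}. \tag{2.1}
$$

### 2.1 Alternation depth

Let $\mathcal C_v$ be the set of structurally non-zero rows in column $v$ of $L$, including $v$, and let $c_v:=|\mathcal C_v|$ be the column count. In the elimination forest $\mathcal T$, the parent $\operatorname{par}(v)$ is the earliest element of $\mathcal C_v\setminus\{v\}$, if there is one. Each node counts as its own ancestor. We use two classical facts [12, 15].

- **(F1)** An index $u$ later than $v$ lies in $\mathcal C_v$ if and only if the graph of the matrix has a path from $v$ to $u$ whose interior vertices all precede $v$.
- **(F2)** $\mathcal C_v\setminus\{v\}\subseteq\mathcal C_{\operatorname{par}(v)}$. Consequently, the $(u,v)$ entries of $L$ and $L^{-1}$ vanish unless $u$ is an ancestor of $v$.

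Let $r_v$ be the number of maximal runs of equal pivot signs on the path from $v$ to its root. The *alternation depth* is $r:=\max_vr_v$. Eliminating all primal indices first, as the normal equations do, gives $r\le2$. In general $r$ can be as large as $d$.

The following lemma compares $WW^\top$ with the order-independent matrix $\Lambda:=F^{(\mathcal B,\mathcal B)}\oplus\delta I_m$.

**Lemma 2.1.** *For every pivot order, $\|W^{-1}\Lambda^{1/2}\|^2\le r$ and $\|W^{-1}\Lambda^{1/2}\|_F^2=d$.*

*Proof.* As in [6], we use that $\Lambda$ is the symmetric part of $SK_{\mathcal B}$. This gives

$$
X:=W^{-1}\Lambda W^{-\top}=\tfrac12(V+V^\top),\qquad V:=W^{-1}SWS.
$$

Take $u,v$ with $r_u=r_v$. By (F2), the product $(W^{-1})^{(u,z)}W^{(z,v)}$ vanishes unless $z$ lies on an upward path from $v$ to $u$. The pivot sign is constant on such a path, because $r_u=r_v$. Hence

$$
V^{(u,v)}=\sum_z(W^{-1})^{(u,z)}S^{(z,z)}W^{(z,v)}S^{(v,v)}=(W^{-1}W)^{(u,v)}.
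$$

Partition the indices into $r$ classes according to $r_v$. We have shown that the corresponding diagonal blocks of $X\succ0$ are identities, so $X$ has trace $d$. If $x=x_1+\dots+x_r$ is split along the classes, then

$$
\|X^{1/2}x\|\le\sum_i\|X^{1/2}x_i\|=\sum_i\|x_i\|\le\sqrt r\,\|x\|. \qquad\square
$$

### 2.2 Spectral analysis

We measure the quality of the dropping by three numbers, none of which depends on the pivot order:

$$
\eta:=\|\Lambda^{-1/2}U\widehat F^{-1/2}\|,\qquad
\beta:=\lambda_{\max}(\widetilde F),\qquad
\alpha:=\lambda_{\min}\big(\widetilde F-\widehat F^{-1/2}R\widehat F^{-1/2}\big),
$$

where $R:=F^{(\mathcal N,\mathcal B)}(F^{(\mathcal B,\mathcal B)})^{-1}F^{(\mathcal B,\mathcal N)}$. Since $F\succ0$ and $\widetilde F$ has unit diagonal, $0<\alpha\le1\le\beta$. Lemma 2.1 yields

$$
\|E\|\le\eta\sqrt r,\qquad \|E\|_F\le\eta\sqrt d. \tag{2.2}
$$

**Theorem 2.2.** *The spectrum of $\widetilde K$ is contained in*

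$$
\left[-\beta-\eta\sqrt r,\ -\frac{\alpha}{(1+\eta\sqrt r)^2}\right]\ \cup\ \left[1,\ 1+\eta\sqrt r\right].
$$

*Proof.* The outer endpoints follow from (2.1), (2.2), and Weyl's inequality.

For the inner endpoints, block inversion of $K_{\mathcal B}$ gives $K_{\mathcal B}^{-1}\succeq-(F^{(\mathcal B,\mathcal B)})^{-1}\oplus0$, since its Schur complement on the dual indices is positive definite. Thus $U^\top K_{\mathcal B}^{-1}U\succeq-R$, and

$$
\Sigma:=\widetilde F+E^\top SE=\widetilde F+\widehat F^{-1/2}U^\top K_{\mathcal B}^{-1}U\widehat F^{-1/2}\succeq\alpha I.
$$

Block inversion of $\widetilde K$ now gives

$$
\widetilde K^{-1}=(S\oplus0)-\begin{bmatrix}-SE\\ I\end{bmatrix}\Sigma^{-1}\begin{bmatrix}-SE\\ I\end{bmatrix}^\top.
$$

It follows that $\widetilde K^{-1}\preceq I$. Since $\alpha\le1$, it also follows that

$$
-\widetilde K^{-1}\preceq\frac1\alpha\begin{bmatrix}I&-SE\\0&I\end{bmatrix}\begin{bmatrix}I&-SE\\0&I\end{bmatrix}^\top\preceq\frac{(1+\|E\|)^2}{\alpha}I.
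$$

These two inequalities give the inner endpoints. $\square$

**Remark 1.** Let $\theta:=\max_{j\in\mathcal N}\Theta^{(j,j)}$ and $\Psi:=(\Theta^{-1}+\rho I_n)^{(\mathcal N,\mathcal N)}\succeq\theta^{-1}I$. Since $H\succeq0$, we have $R\preceq H^{(\mathcal N,\mathcal N)}$. The matrices $\widehat F$, $F^{(\mathcal N,\mathcal N)}$, and $F^{(\mathcal N,\mathcal N)}-R$ therefore all lie between $\Psi$ and $(1+\theta\|H\|)\Psi$. Moreover, $U^\top\Lambda^{-1}U=R+\delta^{-1}(A^{(:,\mathcal N)})^\top A^{(:,\mathcal N)}$. Hence

$$
\max\{\beta,\alpha^{-1}\}\le1+\theta\|H\|,\qquad \eta^2\le\theta\|H\|+\frac\theta\delta\|A\|^2.
$$

In the regime of [8], $\theta=O(\mu)$ and $\delta$ is of the order of $\mu$. Then $\alpha,\beta\to1$ and $\eta$ stays bounded as $\mu\to0$.

## 3 Worst-case convergence of MINRES

For $1\le r\le d$, set

$$
\nu:=\min\{r,(rd)^{1/3}\}\le d^{2/3}.
$$

We show that, for bounded $\alpha^{-1}$, $\beta$, and $\eta$, the worst-case iteration count is of order $\nu$.

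### 3.1 An upper bound

The proof combines (2.2) with two standard tools: the removal of outlying eigenvalues [1] and a quadratic change of variable [9].

**Theorem 3.1.** *For every right-hand side and every $\varepsilon\in(0,1)$, MINRES attains relative residual $\varepsilon$ in at most*

$$
2+\nu\left(4+\sqrt{3/\alpha}\,(\beta+\eta)^2\ln\frac2\varepsilon\right)
$$

*iterations.*

*Proof.* It suffices to find a polynomial $p$ of at most this degree with $p(0)=1$ and $|p|\le\varepsilon$ on the spectrum. Put $\tau:=\nu/\sqrt r\ge1$ and $h:=\beta+\eta\tau$. Call an eigenvalue an outlier if its modulus exceeds $h$.

If $\nu=r$ or $\eta=0$, there are no outliers. Otherwise $\nu^3=rd$. The block-diagonal part of (2.1) has norm $\beta$. By Weyl's inequalities, the number of outliers is at most the number of singular values of the off-diagonal part that exceed $\eta\tau$. By (2.2), this is at most

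$$
\frac{2\|E\|_F^2}{(\eta\tau)^2}\le\frac{2d}{\tau^2}=2\nu.
$$

Let $p_1(\lambda):=\prod_i(1-\lambda^2/\lambda_i^2)$, with the product taken over the outliers. Then $\deg p_1\le4\nu$ and $|p_1|\le1$ on $[-h,h]$.

By Theorem 2.2, the other eigenvalues lie in $[-h,-\gamma]\cup[1,h]$, where $\gamma:=\alpha/(1+\eta\sqrt r)^2\le1$. The map $\lambda\mapsto\lambda(2\lambda-1)$ fixes $0$ and sends this set into $[\gamma,3h^2]$. Put $\kappa:=3h^2/\gamma$. The Chebyshev polynomial $p_2$ of this interval, of degree $\lceil\frac12\sqrt\kappa\ln(2/\varepsilon)\rceil$ and normalized by $p_2(0)=1$, is bounded there by $\varepsilon$. Finally,

$$
\sqrt\kappa=\sqrt{3/\alpha}\,(\beta+\eta\tau)(1+\eta\sqrt r)\le\sqrt{3/\alpha}\,(\beta+\eta)^2\nu,
$$

so $p(\lambda):=p_1(\lambda)\,p_2(\lambda(2\lambda-1))$ has the required properties. $\square$

### 3.2 Linear programs attaining the bound

By a *model system* we mean (1.1) with $H=0$, $\rho=\delta=\mu$, and $\Theta^{-1}$ equal to $\mu$ on $\mathcal B$ and to $\mu^{-1}$ on $\mathcal N$. This is the regime of Remark 1, with $\alpha=\beta=1$.

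A *chain* of even length $\ell$ is a model system whose graph is the path $0,1,\dots,\ell$. The odd indices are dual, $\mathcal N=\{0\}$, and $\mathcal B=\{2,4,\dots,\ell\}$. The entries of $A$ along the successive edges are

$$
s,\ \ell^{-1/2},\ 1,\ 1,\ \dots,\ 1,\qquad s\in[0,1].
$$

Thus $A$ is bidiagonal, $\|A\|\le2$, and $\eta^2=s^2/(1+\mu^2)<1$.

Given a pivot order of $\{1,\dots,\ell\}$, call $j$ a *record* if it is eliminated after all of $1,\dots,j-1$. Let $t$ be the number of records $j$ such that $j=\ell$ or $j+1$ is also a record. The natural order has $t=r=\ell$ and produces no fill-in.

We first show that a chain can produce a prescribed eigenvalue. Define

$$
g(\lambda):=\frac{(\lambda-1)(\lambda+1)^2}{\lambda}.
$$

**Lemma 3.2.** *Fix a pivot order of a chain with $t\ge1$, and let $\lambda\neq0$ satisfy $0\le g(\lambda)\le2t/3$. Then there is $s\in[0,1]$ for which an eigenvalue of $\widetilde K$ tends to $\lambda$ as $\mu\to0$.*

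*Proof.* Here $E=W^{-1}x$ is a vector, where $x=s(\mu+\mu^{-1})^{-1/2}e_1$ and $e_1$ is the coordinate vector of index $1$. Let $f_i$ be the sum of the terms of $E^\top SE$ belonging to the first $i$ pivots. Then

$$
E^\top SE=f_\ell,\qquad \|E\|^2=\sum_{i=1}^{\ell}|f_i-f_{i-1}|. \tag{3.1}
$$

Since $W$ is triangular, $f_i=x_i^\top K_i^{-1}x_i$, where $x_i$ and $K_i$ are the restrictions of $x$ and $K_{\mathcal B}$ to those pivots. Only the connected component of index $1$ contributes. If this component is $\{1,\dots,j\}$, and $A_j$ is the corresponding submatrix of $A$, then

$$
f_i=\frac{s^2}{1+\mu^2}\,\psi_j,\qquad \psi_j:=e_1^\top\Big(I+\frac{A_jA_j^\top}{2\mu^2}\Big)^{-1}e_1.
$$

If index $1$ has not yet been eliminated, we take $j=0$ and $\psi_0:=0$.

As $\mu\to0$, the inverse tends to the orthogonal projector onto the null space of $A_j^\top$. For even $j$, the matrix $A_j$ is square and non-singular, so $\psi_j\to0$. For odd $j$, the null space is spanned by $(1,-\ell^{-1/2},\ell^{-1/2},\dots)^\top$, so

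$$
\psi_j\to\Big(1+\frac{j-1}{2\ell}\Big)^{-1}\ge\frac23.
$$

Each of the $t$ records $j$ counted above enlarges the component from exactly $j-1$ to exactly $j$ indices. By (3.1), $E^\top SE\to0$ and $\|E\|^2\to s^2\chi$, where $\chi\ge2t/3$ is independent of $s$.

Choose unit vectors in the two eigenspaces of $S$ along the components of $E$. Together with the coordinate vector of index $0$, they span an invariant subspace of $\widetilde K$. The matrix of $\widetilde K$ in this basis tends to

$$
\begin{bmatrix}1&0&a\\0&-1&a\\a&a&-1\end{bmatrix},\qquad 2a^2=s^2\chi,
$$

whose characteristic polynomial is $(z-1)(z+1)^2-s^2\chi z$. It remains to take $s^2=g(\lambda)/\chi$. $\square$

Next we place such eigenvalues where they delay MINRES. The right-hand side is constructed from Lagrange weights, as in [11].

**Lemma 3.3.** *Let $\sigma>0$, and let $k\ge1$ be an integer. Suppose that a model system has $2k+2$ chains as direct summands, two for each $j=0,\dots,k$, and that the pivot orders of the $j$-th pair satisfy*

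$$
\frac{2t}3\ge\max\left\{8\sigma k^2,\ \frac1{\sigma(1+j^2)}\right\}. \tag{3.2}
$$

*Then the parameters $s$ can be chosen so that, for every sufficiently small $\mu$, some right-hand side has relative residual greater than $1/4$ after $2k+1$ iterations.*

*Proof.* Consider the Chebyshev extreme points

$$
\zeta_j:=\sigma\Big(1+k^2\sin^2\frac{j\pi}{2k}\Big),\qquad j=0,\dots,k.
$$

They satisfy $\sigma(1+j^2)\le\zeta_j\le2\sigma k^2$. Let $\lambda_j^-<0$ and $\lambda_j^+>1$ solve $\lambda(\lambda-1)=\zeta_j$. With $\zeta=\lambda(\lambda-1)>0$, we have

$$
g(\lambda)=\zeta\,(1+\lambda^{-1})^2=\frac{(1-\lambda^2)^2}{\zeta}.
$$

Using the first expression when $|\lambda|\ge1$ and the second otherwise gives $0\le g(\lambda)\le\max\{4\zeta,\zeta^{-1}\}$. By (3.2) and Lemma 3.2, all $2k+2$ points $\lambda_j^\pm$ can be obtained as limits of eigenvalues.

Any polynomial of degree at most $2k+1$ can be written as $p(\lambda)=p_1(\zeta)+\lambda p_2(\zeta)$, with $\deg p_1\le k$ and $p_1(0)=p(0)$. Moreover,

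$$
p_1(\zeta_j)=\frac{\lambda_j^+p(\lambda_j^-)-\lambda_j^-p(\lambda_j^+)}{\lambda_j^+-\lambda_j^-}
$$

is a convex combination of the two values $p(\lambda_j^\pm)$.

The Lagrange weights expressing $p_1(0)$ through the values $p_1(\zeta_j)$ alternate in sign. Their absolute values therefore sum to $T_k(1+2/k^2)$, where $T_k$ is the Chebyshev polynomial. Since $1+2/k^2\le\cosh(2/k)$, this sum is at most $\cosh2<4$. Listing the points $\lambda_j^\pm$ as $\lambda_i$, we obtain

$$
p(0)=\sum_i\omega_i\,p(\lambda_i),\qquad \Omega:=\sum_i|\omega_i|<4.
$$

The $\omega_i$ are the Lagrange weights of $2k+2$ distinct nodes, and so depend continuously on the nodes. For small $\mu$, the same statement thus holds with actual eigenvalues as nodes.

Take a unit initial residual with squared components $|\omega_i|/\Omega$ along the corresponding eigenvectors. If $p(0)=1$, the Cauchy–Schwarz inequality gives

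$$
\sum_i\frac{|\omega_i|}{\Omega}\,p(\lambda_i)^2\ge\frac1{\Omega^2}>\frac1{16}. \qquad\square
$$

**Theorem 3.4.** *Let $r\le d$ be integers with $\nu\ge20$. There are a direct sum of chains, with $K_{\mathcal B}$ of size at most $d$, and a pivot order without fill-in and of alternation depth at most $r$, with the following property. For every sufficiently small $\mu$, some right-hand side requires more than $\nu/10$ iterations to attain relative residual $1/4$.*

*Proof.* Take $\sigma:=20/r$ and $k:=\lfloor\nu/20\rfloor$. For each $j=0,\dots,k$, use two naturally ordered chains whose length $\ell_j$ is the least even integer not smaller than

$$
\max\left\{\frac{240k^2}r,\ \frac{3r}{40(1+j^2)}\right\}.
$$

Then (3.2) holds, and $\ell_j\le2+0.6r\le r$. Since $k+1\le2k$ and $\sum_{j\ge0}(1+j^2)^{-1}<3$,

$$
2\sum_j\ell_j\le8k+\frac{960k^3}r+0.45r\le(0.4+0.12+0.45)\,d<d.
$$

By Lemma 3.3, at least $2k+2>\nu/10$ iterations are needed. $\square$

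**Remark 2.** The order in Theorem 3.4 is a minimum degree order, and its factor is as sparse as possible. On the same systems, eliminating the primal indices first leaves at most three entries in each column of $L$ and gives $r=2$. Taking $r=d$ in the theorem, we see that the pivot order alone can change the iteration count from $O(1)$ to order $d^{2/3}$.

## 4 Sparse pivot orders of small depth

Eliminating the primal indices first is not a general remedy, since one dense column of $A$ then makes the dual part of the factor dense. We now determine what is achievable while sparsity is preserved.

### 4.1 A reordering

The number of non-zeros of $L$ is $\sum_vc_v$, and the factorization work is proportional to $\sum_vc_v^2$. The construction below splits the elimination forest recursively into pieces with at most two boundary edges, a familiar device in tree balancing (cf. [3]). The new ingredient is the rule for when to split. We halve a piece only when the cost can be charged to long columns inside it. When this is impossible, we show that its largest column count can be halved instead.

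**Theorem 4.1.** *Let a pivot order have column counts $c_v$, and put $w:=\max_vc_v$. One can compute in polynomial time another order, with column counts $c'_v$, whose whole sequence of pivot signs has at most $2+\log_2(dw)$ runs, and for which*

$$
\max_vc'_v\le8w,\qquad \sum_v(c'_v)^p\le21\cdot29^p\sum_vc_v^p\quad\text{for all }p>0.
$$

*Proof.* We work in the elimination forest $\mathcal T$ of the given order. An *exit* of a connected set $\mathcal R\subseteq\mathcal T$ is an edge from a node of $\mathcal R$ to a child outside $\mathcal R$. A *piece* is a connected set with at most one exit. The trees of $\mathcal T$ form the first generation of pieces. From each piece $\mathcal R$ we remove a non-empty set $\mathcal Z$, specified below, and the components of $\mathcal R\setminus\mathcal Z$ enter the next generation.

By (F2), the set $\mathcal T_u:=\{v:u\in\mathcal C_v\}$ is connected and has top node $u$. We *assign* $u$ to $\mathcal R$ if $\mathcal T_u\subseteq\mathcal R$ and $\mathcal T_u$ meets $\mathcal Z$. Each index is assigned to exactly one piece. Let $\mathcal A(\mathcal R)$ be the set assigned to $\mathcal R$.

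To define $\mathcal Z$, put $M:=\max_{v\in\mathcal R}c_v$ and $q:=\lceil M/4\rceil$. Call $v\in\mathcal R$ *large* if $c_v>M/4$.

**Case 1:** $\mathcal R$ contains a connected set $\mathcal Y$ of exactly $q$ large nodes. Take the top node $y$ of $\mathcal Y$, a centroid of $\mathcal R$, and the upper endpoint of the exit of $\mathcal R$, if there is one. Add their pairwise lowest common ancestors, which gives at most five nodes in all. Let $\mathcal Z$ be the union of these nodes with $\mathcal Y$.

The set $\mathcal Z$ is closed under lowest common ancestors. Indeed, the lowest common ancestor of a node of $\mathcal Y$ and a node $v$ either lies in $\mathcal Y$ or equals that of $y$ and $v$. Every exit of a component of $\mathcal R\setminus\mathcal Z$ ends in $\mathcal Z$. If a component had two exits, the lowest common ancestor of their lower endpoints would lie both in the component and in $\mathcal Z$, which is impossible. The components are therefore pieces. Each has at most $|\mathcal R|/2$ nodes, because $\mathcal Z$ contains a centroid.

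By (F2), $\bigcup_{v\in\mathcal Y}\mathcal C_v\subseteq\mathcal Y\cup\mathcal C_y$. Since $|\mathcal Z\setminus\mathcal Y|\le4$,

$$
|\mathcal A(\mathcal R)|\le\Big|\bigcup_{v\in\mathcal Z}\mathcal C_v\Big|\le q-1+5M.
$$

**Case 2:** No such set exists. By (F2), the column count drops by at most one from a node to its parent. If $c_v>M/2$, then $v$ and its nearest $q-1$ proper ancestors all have counts above $M/4$. These $q$ nodes cannot all lie in $\mathcal R$. Hence the path from any such $v\in\mathcal R$ to the top of $\mathcal R$ consists of large nodes.

Let $\mathcal Z=\mathcal Y$ be the component of the set of large nodes that contains the top of $\mathcal R$. Then $|\mathcal Y|\le q-1$, and all counts in $\mathcal R\setminus\mathcal Y$ are at most $M/2$. The set $\mathcal Y$ is closed under taking ancestors within $\mathcal R$. Its removal therefore creates no new exits, and $\mathcal A(\mathcal R)\subseteq\mathcal Y$.

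In both cases we have

$$
|\mathcal A(\mathcal R)|\le21|\mathcal Y|,\qquad |\mathcal A(\mathcal R)|\le\tfrac{21}4M. \tag{4.1}
$$

The product $|\mathcal R|M$ at least halves from a piece to each of its successors. There are thus at most $1+\log_2(dw)$ generations.

The new order lists the indices by the generation to which they are assigned, the last generation first. Within each generation we group the indices by sign, starting with the sign of the preceding pivot. This gives at most $2+\log_2(dw)$ runs.

It remains to bound $c'_u$ for $u\in\mathcal A(\mathcal R)$. Let $\mathcal I:=\{z:\mathcal T_z\subseteq\mathcal R\}$, and let $\mathcal J$ consist of the other indices $z$ for which $\mathcal T_z$ meets $\mathcal R$. If $z\in\mathcal J$, then $\mathcal T_z$ contains one of the at most two edges leaving $\mathcal R$. So $z\in\mathcal C_v$, where $v$ is the endpoint of that edge in $\mathcal R$. Hence $|\mathcal J|\le2M$.

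Indices adjacent in the matrix have intersecting sets $\mathcal T_z$, so all neighbours of $\mathcal I$ lie in $\mathcal I\cup\mathcal J$. The indices of $\mathcal J$ are assigned to pieces strictly containing $\mathcal R$, and so follow $u$ in the new order. Those of $\mathcal I\setminus\mathcal A(\mathcal R)$ precede $u$. By (F1), the new column of $u$ is contained in $\mathcal A(\mathcal R)\cup\mathcal J$. Therefore

$$
c'_u\le\tfrac{29}4M<29\,c_v\qquad\text{for every }v\in\mathcal Y.
$$

This proves the bound on the maximum. The sets $\mathcal Y$ of distinct pieces are disjoint, so summing over the pieces and using (4.1) proves the other bound. $\square$

By Theorem 3.1 and Remark 1, the new order needs $O(\log d\,\log(2/\varepsilon))$ iterations, uniformly in $\mu$.

**Remark 3.** The set $\mathcal B$ changes during an IPM. One may apply Theorem 4.1 once, to the pattern of the whole matrix $K$ and with $n+m$ in place of $d$. Restricting that order to any $K_{\mathcal B}$ increases neither the number of runs nor, by (F1), any column count.

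**Remark 4.** The proof shows that the indices on a branch of the new elimination forest are assigned to nested pieces. By (4.1), the new height is $O(w\log d)$. For a chordal graph with a perfect elimination order, $w$ is the clique number, which is a lower bound on the height in every order. This gives the improvement on [4] stated in the introduction.

### 4.2 Optimality

The logarithm cannot be removed if the order is selected before the numerical values are known.

**Theorem 4.2.** *Let $\Gamma\ge1$ be an integer. For arbitrarily large $d$, there are a sparsity pattern for $A$ and a set $\mathcal N$ with the following property. Take any pivot order of $K_{\mathcal B}$ whose factor has at most $\Gamma$ times the minimum number of non-zeros. Then some model system with this pattern and with $\eta<1$ requires more than*

$$
\frac{\log d}{14\log(400\Gamma)}
$$

*iterations to attain relative residual $1/4$.*

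*Proof.* See Appendix A. $\square$

## 5 Conclusions

The factorization-based preconditioner of [8] is robust with respect to the barrier parameter in every pivot order. Its dependence on the problem size is controlled by the alternation depth. The worst order can cost $d^{2/3}$ iterations up to constants, while the best guarantee for pattern-based orders of near-minimal fill-in is of order $\log d$.

These are worst-case results in exact arithmetic. We have run no numerical experiments, and do not claim that alternation explains the particular results reported in [8]. The constants in Theorem 4.1 are large and have not been optimized. The alternation depth itself, however, is obtained in one pass over the elimination forest, so a solver can inspect it before any numerical work. It remains open whether orders that use the numerical values can avoid the logarithm.

## Appendix A. Proof of Theorem 4.2

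We construct a pattern in which every sparse order is nearly monotone along many paths, and then place chains on those paths.

**The pattern.** Let $b:=400\Gamma$, and let $\ell\ge10$ be even. Take a complete $b^2$-ary tree with its leaves at level $1$ and its root at level $\ell$. Replace each of the $b^{2(\ell-i)}$ nodes at level $i$ by a *group* of $b^i$ indices. These indices are dual for odd $i$ and belong to $\mathcal B$ for even $i$. Join every index of a group to every index of its parent group.

The graph of $K_{\mathcal B}$ consists of $\ell$ disjoint copies of this graph, so $d\le b^{3\ell}$. To complete the pattern of $A$, attach a separate index of $\mathcal N$ to each index at level $1$.

Eliminating the levels upwards gives column counts of at most $2b^{i+1}$ at level $i$, and hence at most $2\ell b^{2\ell+1}$ non-zeros per copy. In the given order, at least $\ell/2$ copies therefore have at most $4\Gamma\ell b^{2\ell+1}$ non-zeros each. Fix such a copy. Write $b^{2\ell+1}\phi_i$ for the sum of the degrees of its level-$i$ indices in the graph of $L+L^\top$. Then

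$$
\sum_i\phi_i\le8\Gamma\ell. \tag{A.1}
$$

**Late groups.** The *leader* of a group is its earliest index. A group is *$j$-late* if its leader follows the leaders of its $j$ nearest proper ancestors. For $j\geq 1$ and $i+j\le\ell$, let $\epsilon_{ij}$ be the fraction of level-$i$ groups that are $j$-late.

Fix a group $z$ at level $i+j$. Let $u_1,\dots,u_q$ be its $j$-late descendants at level $i$, listed in the order of their leaders, and fix $a\le q$. For each $a'>a$, descend from $z$ towards $u_{a'}$, and stop at the first group $y$ whose leader follows that of $u_a$. Such a group exists, and $y\ne z$.

Any index of $u_a$ is joined to any index of $y$ by a walk that passes through leaders up to $z$ and then down to the parent of $y$. All these leaders precede both endpoints. By (F1), the two indices are adjacent in the graph of $L+L^\top$.

A group $y$ at level $i'\in[i,i+j-1]$ has $b^{i'}$ indices and arises from at most $b^{2(i'-i)}$ values of $a'$. The ratio of these numbers is at least $b^{i-j+1}$. Each of the $b^i$ indices of $u_a$ thus has degree at least $(q-a)b^{i-j+1}$. Summing over $a$ gives a total degree of at least $\frac12b^{2i-j+1}(q-1)_+^2$, where $x_+:=\max\{x,0\}$.

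There are $b^{2(\ell-i-j)}$ choices of $z$, and the mean of $q$ over them is $\epsilon_{ij}b^{2j}$. By convexity,

$$
b^{2\ell+1}\phi_i\ge\tfrac12\,b^{2\ell-3j+1}(\epsilon_{ij}b^{2j}-1)_+^2,
$$

and so

$$
\epsilon_{ij}\le b^{-2j}+\sqrt{2\phi_i}\;b^{-j/2}. \tag{A.2}
$$

**A nearly monotone path.** Choose a leaf group uniformly at random, and consider the path of leaders from it to the root. Suppose that level $i'$ is not a record of this path, and let $i$ be the level of the latest leader below it. Then the group at level $i$ is $(i'-i)$-late. By (A.1), (A.2), and the Cauchy–Schwarz inequality, the expected number of non-records is at most

$$
\sum_{i,j}\epsilon_{ij}\le\ell\left(\frac1{b^2-1}+\frac{4\sqrt\Gamma}{\sqrt b-1}\right)\le\ell\left(\frac1{b^2-1}+\frac4{19}\right)<\frac\ell4.
$$

Each non-record lowers $t$ by at most two. Hence each of at least $\ell/2$ copies contains a path with $t\ge\ell/2$.

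**The values.** Put $\sigma:=3/\ell$ and $k:=\lfloor\ell/9\rfloor$. Then $2k+2\le\ell/2$, and the paths just found satisfy (3.2) for every $j$. Place chains on $2k+2$ of them, and set all other entries of $A$ to zero. The system becomes a direct sum, and each chain is factorized in its induced order.

For small $\mu$, Lemma 3.3 gives a right-hand side whose relative residual exceeds $1/4$ after $2k+1$ iterations. Its proof uses only that $2k+2$ eigenvalues are sufficiently close to prescribed points. For fixed $\mu$, this property and the inequality $\eta<1$ survive a small perturbation of $A$. We may therefore make every entry of the pattern non-zero. The number of iterations required is at least

$$
2k+2>\frac{2\ell}9\ge\frac{2\log d}{27\log b}>\frac{\log d}{14\log(400\Gamma)}. \qquad\square
$$
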